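# A Direct Convergence Proof for Reduced Model Reconstruction of Stable Positive Network Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sato's cyclic projected gradient method lowers the $H^2$ error of a reduced network model while keeping its stability, positivity, and interconnection structure. Its analysis consists of a stability theorem for a box of matrices, block Lipschitz estimates, and a theorem on convergence to a stationary point. We give a simpler proof of this chain of results. Stability follows from one row of an eigenvector equation, and the main Lipschitz estimate follows from homogeneity. Convergence is derived from the classical Łojasiewicz inequality for analytic functions, without its nonsmooth extension or any general convergence theorem. The proof needs neither controllability nor observability, and it covers runs whose Lipschitz constants tend to zero.

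## I. Introduction

A reduced model of a positive network is easiest to interpret when it is again a positive network, with nodes that stand for groups of the original nodes. Clustering produces such models [2], but they need not be optimal in the $H^2$ norm. Misawa and Sato [3] improved them by a Riemannian augmented Lagrangian method, whose iterates can be infeasible. Sato [1] obtained feasible iterates by confining the state matrix to a box and taking projected gradient steps in the three system matrices in turn.

The main result of [1] is a Lipschitz estimate that fixes the step sizes, together with the convergence theorem that it yields [1, Theorems 3 and 4]. The proof there, which is the only one we know, has three stages. Stability of the box is obtained by comparing spectral radii. Four Sylvester equations are then differentiated, and eight matrix solutions are estimated to bound a Hessian. Finally, convergence is referred to the theory of proximal alternating linearized minimization (PALM) [4], which rests on limiting subdifferentials and the Kurdyka–Łojasiewicz property of nonsmooth functions. Assumption 2 of [4] requires the Lipschitz constants to stay away from zero, and [1] appeals to a modification of that assumption without stating it.

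This paper makes two contributions.

(i) We prove the stability theorem and the Lipschitz estimate in a few lines each. No spectral radii are compared, and no matrix equation is differentiated.

(ii) We prove convergence directly. Two short lemmas and one paragraph replace the PALM theory for every run that satisfies Assumption 2 of [4]. The same lemmas, with a further argument, handle the runs that violate it. Such runs exist under the hypotheses of [1].

The one nonelementary tool in the convergence proof is Łojasiewicz's gradient inequality [5], which we quote. Its use for descent methods follows Absil, Mahony, and Andrews [6], and our summation argument is the one in [4], [7]. Schneider and Uschmajew [8, Proposition 2.2] transferred the inequality to constrained sets by analytic parametrization. Chen and So [9] obtained a weighted form by squaring the variables, and Lemma 2 below uses the analogue for a box. Monotonicity of factor norms is used in Uschmajew's analysis of rank-one approximation [10].

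Sections II and III describe the model and the problem. Section IV proves the Lipschitz estimates, and Section V proves convergence. Section VI gives an example, and Section VII concludes. Theorems 1–4 carry the same numbers as in [1], and no result of [1] is used.

*Notation:* Inequalities between matrices are entrywise. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Frobenius inner product and norm, also for tuples of matrices. A single index $i$ may run over all entries of a matrix or tuple. We write $a_k\lesssim b_k$ if $a_k\le Kb_k$ for a constant $K$ independent of $k$.

## II. Preliminaries

### A. Assumptions

The system to be reduced is

$$\dot x=Ax+Bu,\qquad y=Cx, \tag{1}$$

with transfer function $G$. The matrices $B$ and $C$ are nonnegative. The matrix $A$ is stable (its eigenvalues have negative real parts) and Metzler (its off-diagonal entries are nonnegative).

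### B. Initial Reduced Model

We are given a model $z_0=(A_0,B_0,C_0)$ of order $r$, obtained for example by clustering. As in [1], $A_0$ is stable, Metzler, and irreducible, and $B_0,C_0\ge0$. By the Perron–Frobenius theorem [11, Ch. 8], the eigenvalue $\mu<0$ of $A_0$ with largest real part is real and has positive right and left eigenvectors $v,w$. We normalize them by $w^\top v=1$.

### C. Objective Function

Let $z=(A_r,B_r,C_r)$ be a model of order $r$ with $A_r$ stable, and let $G_r$ be its transfer function. The objective of [1] is

$$f(z)=\tfrac12\|G-G_r\|_{H^2}^2-\tfrac12\|G\|_{H^2}^2=q(z)-\ell(z), \tag{2}$$

where

$$
\begin{aligned}
q&=\tfrac12\|G_r\|_{H^2}^2=\tfrac12\langle B_r,QB_r\rangle=\tfrac12\langle C_r,C_rP\rangle,\\
\ell&=\langle G,G_r\rangle_{H^2}=\int_0^\infty\langle Ce^{tA}B,\,C_re^{tA_r}B_r\rangle\,dt=\langle C_r,CX\rangle .
\end{aligned}\tag{3}
$$

The Gramians $P,Q$ and the matrix $X$ are the unique solutions of

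$$
\begin{gathered}
A_rP+PA_r^\top+B_rB_r^\top=0,\qquad A_r^\top Q+QA_r+C_r^\top C_r=0,\\
AX+XA_r^\top+BB_r^\top=0 .
\end{gathered}\tag{4}
$$

By Cramer's rule, $q$ and $\ell$ are real analytic on the open set where $A_r$ is stable. Since $G_r$ is bilinear in $(B_r,C_r)$, for all real $a,b$ we have

$$q(A_r,aB_r,bC_r)=(ab)^2q(z),\qquad \ell(A_r,aB_r,bC_r)=ab\,\ell(z). \tag{5}$$

## III. Problem Setting

### A. A box of stable Metzler matrices

Fix $0<\epsilon\le-\mu$ and $\gamma>0$ with $-\gamma I\le A_0$. The box introduced in [1] is

$$S=\{A_r:-\gamma I\le A_r\le\bar A\},\qquad \bar A=A_0-(\mu+\epsilon)vw^\top. \tag{6}$$

**Theorem 1.** *The set $S$ contains $A_0$. Every $A_r\in S$ is Metzler, and its eigenvalues have real part at most $-\epsilon$.*

*Proof.* The first two claims are immediate from (6). Let $A_rx=\lambda x$ with $x\ne0$. Scale $x$ so that $|x_j|\le v_j$ for all $j$ and $x_i=v_i$ for some $i$. Since $A_r$ is Metzler,

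$$(\operatorname{Re}\lambda)\,v_i=\sum_j(A_r)_{ij}\operatorname{Re}x_j\le(A_rv)_i\le(\bar Av)_i=-\epsilon v_i.\qquad\square$$

### B. Reconstruction problem

Let $\Omega$ consist of all $(A_r,B_r,C_r)$ such that $A_r\in S$ vanishes at the off-diagonal zeros of $A_0$, and $B_r,C_r\ge0$ vanish at the zeros of $B_0,C_0$, respectively. Thus $\Omega$ is a product of intervals. Each entry of $A_r$ ranges over a compact interval, possibly a point. Each entry of $B_r$ or $C_r$ ranges over $\{0\}$ or $[0,\infty)$.

> **Problem 1:** Minimize $f(z)$ subject to $z\in\Omega$.

In [1], a point $z$ is called stationary if the limiting subdifferential at $z$ of $f$ plus the indicator function of $\Omega$ contains zero. For smooth $f$ and closed convex $\Omega$, this is the usual condition [12, Ch. 8] that $z\in\Omega$ and

$$\langle\nabla f(z),z'-z\rangle\ge0\qquad\text{for all }z'\in\Omega. \tag{7}$$

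## IV. Theoretical Analysis

In this section $A_r\in S$, while $B_r$ and $C_r$ are arbitrary real matrices.

### A. The input and output matrices

**Theorem 2.** *The gradient $\nabla_{B_r}f$ is Lipschitz in $B_r$ with constant $L_{B_r}=\|Q\|$. The gradient $\nabla_{C_r}f$ is Lipschitz in $C_r$ with constant $L_{C_r}=\|P\|$.*

*Proof.* By (3), as a function of $x=B_r$ or of $x=C_r$,

$$f=\tfrac12\langle x,Hx\rangle-\langle M,x\rangle, \tag{8}$$

where $Hx=Qx$ or $Hx=xP$, respectively, and $M$ does not depend on $x$. The operator $H$ is self-adjoint with norm at most $L_x$, and the gradient is $Hx-M$. $\square$

### B. The state matrix

**Theorem 3.** *There are $c_1,c_2>0$ such that, for all $B_r$ and $C_r$, the gradient $\nabla_{A_r}f$ is Lipschitz in $A_r\in S$ with constant*

$$L_{A_r}=c_1\sigma+c_2\sigma^2,\qquad \sigma=\|B_r\|\,\|C_r\|. \tag{9}$$

*Proof.* By Theorem 1, the Hessians $\nabla^2_{A_r}\ell$ and $\nabla^2_{A_r}q$ are continuous on the compact set where $A_r\in S$, $\|B_r\|\le1$, and $\|C_r\|\le1$. Let $c_1,c_2>0$ bound their operator norms there. By (5), for arbitrary $B_r,C_r$ these norms are at most $c_1\sigma$ and $c_2\sigma^2$. Since $S$ is convex, the mean value inequality gives (9). $\square$

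## V. The Algorithm and Its Convergence

> **Algorithm 1** (Sato [1]). Fix $c>1$. To pass from $z_k=(A_k,B_k,C_k)$ to $z_{k+1}$, replace the blocks $x=A_r,B_r,C_r$, in this order, by
> $$x^+=\operatorname{proj}\bigl(x-\nabla_xf/\tau\bigr),\qquad \tau=cL_x. \tag{10}$$
> The projection is onto the corresponding factor of $\Omega$. Both $\nabla_xf$ and $L_x$ use the latest values of all blocks.

We call $\tau$ the *step constant*. The algorithm is defined as long as the step constants are positive, that is, as long as $B_r$ and $C_r$ are nonzero.

**Theorem 4.** *Let $c_1,c_2$ be any positive constants for which the conclusion of Theorem 3 holds. Then every bounded sequence generated by Algorithm 1 converges to a stationary point of Problem 1.*

The statement in [1] also assumes that the iterates are controllable and observable.

### A. Two lemmas

Let $x$ be a point of $\Omega$ or one of its blocks. Write $\rho_i(x)$ for the distance from $x_i$ to the nearest endpoint of its interval, and put

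$$\rho(x)=\max_i\rho_i(x),\qquad \|g\|_x^2=\sum_i\rho_i(x)g_i^2 .$$

This seminorm ignores the coordinates at which a constraint is active.

**Lemma 1.** *Consider one update (10) from a point of $\Omega$. Let $\Delta=x^+-x$, let $\delta$ be the decrease of $f$, and let $g,g^+$ be the values of $\nabla_xf$ before and after the update. Then*

$$\tau\|\Delta\|^2\le2\delta, \tag{11}$$

$$\|g^+\|_{x^+}^2\le8\tau\rho(x^+)\,\delta, \tag{12}$$

$$\|g\|_x^2\le2\bigl(\tau\rho(x)+\|g\|\bigr)\delta. \tag{13}$$

*Proof.* The projection clips each coordinate. Hence $g_i\Delta_i\le0$ and $\tau|\Delta_i|\le|g_i|$, so $D:=\sum_i|g_i\Delta_i|\ge\tau\|\Delta\|^2$. Since $\nabla_xf$ is $\tau$-Lipschitz, $\delta\ge D-\frac\tau2\|\Delta\|^2\ge D/2$. This proves (11).

In each coordinate, either $|g_i|=\tau|\Delta_i|$ or $x_i^+$ is an endpoint. In the latter case $\rho_i(x^+)=0$ and $\rho_i(x)\le|\Delta_i|$. Therefore

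$$\|g\|_{x^+}=\tau\|\Delta\|_{x^+},\qquad \rho_i(x)|g_i|\le\bigl(\tau\rho(x)+\|g\|\bigr)|\Delta_i| .$$

The first relation and $\|g^+-g\|\le\tau\|\Delta\|$ give $\|g^+\|_{x^+}\le2\tau\sqrt{\rho(x^+)}\,\|\Delta\|$, and (12) follows from (11). Multiplying the second relation by $|g_i|$ and summing gives (13). $\square$

**Lemma 2.** *Let $(z_k)$ be any bounded sequence in $\Omega$ with $\delta_k:=f(z_k)-f(z_{k+1})\ge0$. Let $\sigma_k>0$ and $d_k=\sqrt{\delta_k/\sigma_k}$. If*

$$\|\nabla f(z_k)\|_{z_k}\lesssim\sigma_k(d_{k-1}+d_k)\qquad(k\ge1), \tag{14}$$

*then $\sum_kd_k<\infty$.*

*Proof.* See the Appendix. $\square$

### B. Proof of Theorem 4 when the step constants stay away from zero

Put $\delta_k=f(z_k)-f(z_{k+1})$. By (11), each of the three updates from $z_k$ to $z_{k+1}$ decreases $f$ by an amount in $[0,\delta_k]$. The iterates and the intermediate points lie in a compact box inside $\Omega$. On this box, $\nabla f$ is Lipschitz, and $\rho$ and $\tau$ are bounded above.

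Here and in the next subsection, it suffices to prove that $(z_k)$ converges. Indeed, each projection satisfies $\langle g+\tau\Delta,x'-x^+\rangle\ge0$ for every feasible block $x'$, and these inequalities give (7) in the limit.

Suppose that the step constants have a positive lower bound. Then (11) gives $\|z_k-z_{k-1}\|^2\lesssim\delta_{k-1}$. The three gradients $g^+$ of the updates leading to $z_k$ are evaluated within distance $\|z_k-z_{k-1}\|$ of $z_k$. Hence (12) gives $\|\nabla f(z_k)\|_{z_k}^2\lesssim\delta_{k-1}$. Lemma 2 with $\sigma_k=1$ yields $\sum_k\sqrt{\delta_k}<\infty$. Thus $\sum_k\|z_{k+1}-z_k\|<\infty$, and $(z_k)$ converges.

This settles every run that satisfies Assumption 2 of [4].

### C. Proof of Theorem 4 for the remaining runs

Suppose that the step constants have infimum zero, and put $\sigma_k=\|B_k\|\|C_k\|$.

*Step 1: $f\ge0$ throughout the run.* If $f(z_j)<0$ for some $j$, then from that point on

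$$\|G\|_{H^2}\|G_r\|_{H^2}\ge\ell\ge-f\ge-f(z_j)>0 .$$

So $q$ stays away from zero. But $2q\le\|Q\|\|B_r\|^2$ and $2q\le\|P\|\|C_r\|^2$ by (3), and $q\lesssim\sigma^2$ by (5). All step constants would therefore stay away from zero, a contradiction.

*Step 2: $B_k$ and $C_k$ converge.* Consider an update of $x=B_r$ or $x=C_r$, in the notation of (8). Exponentials of Metzler matrices are nonnegative, so $P,Q,M\ge0$. Consequently,

$$x_i(x_i-x_i^+)\le x_i(Hx)_i/\tau\le\langle x,Hx\rangle/\tau. \tag{15}$$

In each coordinate, either $x_i^+=0$ or $g_i+\tau\Delta_i=0$. Hence $\langle M,x^+\rangle=\langle Hx+\tau\Delta,x^+\rangle$. Substituting this into (8) gives

$$2f(x^+)=\tau\bigl(\|x\|^2-\|x^+\|^2\bigr)-\langle x,Hx\rangle+\bigl(\langle\Delta,H\Delta\rangle-\tau\|\Delta\|^2\bigr).$$

This is the standard projected gradient calculation [13, Ch. 10] with comparison point $0$. The left side is nonnegative and the last bracket is nonpositive, so

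$$0\le\langle x,Hx\rangle/\tau\le\|x\|^2-\|x^+\|^2 .$$

Together with (15), this gives

$$x_i^2-(x_i^+)^2\le2x_i(x_i-x_i^+)\le2\bigl(\|x\|^2-\|x^+\|^2\bigr).$$

Thus the nonnegative quantities $\|x\|^2$ and $2\|x\|^2-x_i^2$ never increase. Both converge, and so does each $x_i\ge0$.

Summing the first inequality in (15) also gives $\langle x,x^+\rangle\ge(1-1/c)\|x\|^2$. Hence

$$\|x^+\|\ge(1-1/c)\|x\|,\qquad\text{and so}\qquad\sigma_{k-1}\lesssim\sigma_k. \tag{16}$$

*Step 3: $A_k$ converges.* We apply Lemma 2 to the bounded sequence

$$\hat z_k=\bigl(A_k,\;B_k/\|B_k\|,\;\|B_k\|C_k\bigr)\in\Omega,$$

which satisfies $f(\hat z_k)=f(z_k)$.

For $t>0$, the scaling $(B_r,C_r)\mapsto(B_r/t,tC_r)$ preserves $\Omega$, $f$, $\nabla_{A_r}f$, and $\sigma$. It multiplies $\nabla_{B_r}f$, $Q$, $\nabla_{C_r}f$, $P$ by $t$, $t^2$, $t^{-1}$, $t^{-2}$, respectively. It therefore commutes with every update. To check (14) at a given $k$, we may thus assume $z_k=\hat z_k$, so that $\|B_k\|=1$ and $\|C_k\|=\sigma_k$.

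Consider the fixed compact convex set where $A_r\in S$, $\|B_r\|\le1$, and $\|C_r\|\le\sup_j\sigma_j$. On this set $L_{C_r}$ is bounded. The constants $L_{A_r},L_{B_r}$ and the first and second derivatives of $f$ in $(A_r,B_r)$ are Lipschitz there and vanish at $C_r=0$, so they are $O(\|C_r\|)$. Also, $\rho(A_k)\lesssim1$, $\rho(B_k)\le1$, and $\rho(C_k)\le\sigma_k$.

Apply (12) to the update that ends at $z_k$, and (13) to the next two updates. With constants independent of $k$, we obtain

$$
\begin{aligned}
\|\nabla_{C_r}f(z_k)\|_{C_k}^2&\lesssim\sigma_k\delta_{k-1},\\
\|\nabla_{A_r}f(z_k)\|_{A_k}^2&\lesssim\sigma_k\delta_k,\\
\|\nabla_{B_r}f(A_{k+1},B_k,C_k)\|_{B_k}^2&\lesssim\sigma_k\delta_k .
\end{aligned}
$$

With $d_k=\sqrt{\delta_k/\sigma_k}$, (9) and (11) give

$$\|A_{k+1}-A_k\|\lesssim d_k. \tag{17}$$

Replacing $A_{k+1}$ by $A_k$ in the last of the three gradients therefore changes it by $O(\sigma_kd_k)$. Moreover, $\sigma_k\delta_k=\sigma_k^2d_k^2$, and (16) gives $\sigma_k\delta_{k-1}\lesssim\sigma_k^2d_{k-1}^2$. Thus (14) holds for $(\hat z_k)$. By Lemma 2 and (17), $A_k$ converges. This completes the proof of Theorem 4. $\square$

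**Remark 1.** The derivation of (16) does not use $f\ge0$ or boundedness. Hence Algorithm 1 is defined for all $k$ whenever $B_0\ne0$ and $C_0\ne0$.

## VI. An Example

The following degenerate system shows why Section V-C is needed. Take $A=-I_2$, $B=(1,0)^\top$, and $C=(0,1)$, so that $G=0$. Merging the two nodes by the clustering formula of [1] gives $z_0=(-1,\frac12,1)$. With $\epsilon=\frac12$ and $\gamma=2$, we have

$$S=[-2,-\tfrac12],\qquad f=-\frac{B_r^2C_r^2}{4A_r}.$$

Each cycle multiplies both $B_r$ and $C_r$ by $1-1/c$. The sequence is bounded, and every iterate is controllable and observable. Nevertheless, all three Lipschitz constants tend to zero, so Assumption 2 of [4] fails.

## VII. Concluding Remarks

We proved the four theorems of [1] for the unchanged algorithm and removed the controllability and observability hypotheses from the convergence theorem. Homogeneity explains the two terms of the Lipschitz constant (9). The product structure of the feasible set reduces the convergence analysis to scalar clipping and the smooth Łojasiewicz inequality. As in [1], boundedness of the iterates remains a hypothesis. It would be useful to find conditions on the original network that guarantee it.

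## Appendix

### A. The Łojasiewicz inequality

**Proposition 1** ([5, p. 92]). *Let $F$ be real analytic near $y^*\in\mathbb R^N$. There are $\theta\in(0,1)$ and $\Lambda>0$ such that $|F(y)-F(y^*)|^\theta\le\Lambda\|\nabla F(y)\|$ for all $y$ near $y^*$.*

### B. Proof of Lemma 2

Parametrize each factor $[a,b]$ of $\Omega$ by $x=a+(b-a)\sin^2y$, and each factor $[0,\infty)$ by $x=y^2$. Then $(dx/dy)^2$ equals $4(x-a)(b-x)$ or $4x$. In both cases it is at most a constant times the distance from $x$ to the nearest endpoint.

These maps define an analytic surjection $\psi:\mathbb R^N\to\Omega$. Put $F=f\circ\psi$, and choose a bounded sequence $(y_k)$ with $\psi(y_k)=z_k$. The function $F$ is analytic, and the chain rule gives $\|\nabla F(y_k)\|\lesssim\|\nabla f(z_k)\|_{z_k}$.

Let $f^*=\lim_kf(z_k)$ and $e_k=f(z_k)-f^*$. We may assume that all $e_k>0$, since otherwise $d_k$ is eventually zero. The cluster points of $(y_k)$ form a compact set on which $F=f^*$. Finitely many open neighborhoods from Proposition 1 cover this set, and their union contains $y_k$ for all large $k$. With $\theta$ the largest of their exponents, (14) gives

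$$e_k^\theta\lesssim\sigma_k(d_{k-1}+d_k)\qquad\text{for large }k.$$

Put $u_k=e_k^{1-\theta}-e_{k+1}^{1-\theta}$. By concavity, $u_k\ge(1-\theta)e_k^{-\theta}\delta_k$. Since $\delta_k=\sigma_kd_k^2$, there are $K$ and $k_0$ such that

$$d_k^2\le K(d_{k-1}+d_k)u_k\qquad(k\ge k_0).$$

The arithmetic–geometric mean inequality gives $d_k\le\frac14(d_{k-1}+d_k)+Ku_k$. Summing from $k_0$ to any $j\ge k_0$, we obtain

$$2\sum_{k=k_0}^{j}d_k\le d_{k_0-1}+4Ke_{k_0}^{1-\theta}.\qquad\square$$
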